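\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ind}{\mathbf{I}}
\newcommand{\sd}{\preceq_{\mathsf{SD}}}

\title{The Price of Semi-Bandit Feedback for\\ Monotone Stochastic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
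We study how long it takes to learn a strongly monotone stochastic problem on $n$ independent random variables when only the probed variables are observed. Over $T$ periods, known algorithms have regret $O(\sqrt{nT}\log^{3/2}T)$. The known lower bound of $\Omega(\sqrt{nT})$ holds even when every variable is observed. We construct a problem on which every algorithm has linear regret for $\Omega(n\log^2 n)$ periods, whereas under full feedback linear regret lasts for only $O(n\log n)$ periods. So semi-bandit feedback is strictly harder in the worst case. The construction is optimal: the minimax regret is
$\Theta(\min\{T,\sqrt{nT\log n}+n\log^2n\})$ for all $n\ge2$ and all $T$. In particular, the exponent $3/2$ can be lowered to $1$ and no further. A variant with deterministic policies and Bernoulli variables forces linear regret for $\Omega(n\log n/\log\log n)$ periods. Our main technique is a statistical combination lock, in which non-monotone checks decide how much a policy probes but have no effect on its expected reward.
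\end{abstract}

\section{Introduction}

In problems such as prophet inequality, Pandora's box and series testing, a policy inspects independent random variables (r.v.s) one at a time. Good policies can be computed once the distributions are given. Agarwal, Ghuge, Nagarajan and Zhuo~\cite{AGNZ} asked what is possible when the distributions are unknown, the problem is played for $T$ periods, and the only data are the values that the chosen policies happen to inspect.

For strongly monotone problems on $n$ r.v.s, Zhuo and Nagarajan~\cite{ZN} proved a regret bound of
\begin{equation}\label{eq:ZN}
O\big(\sqrt{nT}\log^{3/2}T+n\log T\big),
\end{equation}
and Hu and Ghuge~\cite{HG} obtained essentially the same bound. The leading term contains three factors of $\sqrt{\log T}$. They come from a union bound, from the Hellinger distance to a shifted distribution, and from a harmonic sum over the sample count of each r.v. Only the third is caused by the restricted feedback. The lower bound $\Omega(\sqrt{nT})$ already holds under full feedback~\cite{HG}. So these results leave open whether restricting the feedback costs anything in the worst case.

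We show that it does, and we determine the cost up to constants. The harmonic sum reflects a real obstacle: an algorithm can be forced to raise its sample counts through $\Theta(\log n)$ scales, one after another, spending $\Omega(n\log n)$ periods on each. For long horizons this cost is only additive.

\subsection{Problem Definition}

We use the model of~\cite{ZN}, written with rewards in $[0,1]$. Taking the cost to be $f_{\max}$ times one minus the reward recovers their formulation.

\paragraph{Stochastic Optimization.}
There are $n$ items. Item $i$ has an independent value $X_i\sim\cD_i$ in $[0,1]$, and $\bD=\cD_1\times\dots\times\cD_n$. A \emph{policy} $\sigma$ is a possibly randomized decision tree. It probes items adaptively, each at most once, and receives a reward when it stops. An instance specifies a set $\cC$ of feasible policies. We write $f(\sigma|\bD)$ for the expected reward, $Q_i(\sigma)$ for the probability under $\bD$ that item $i$ is probed, and $\OPT(\bD)=\max_{\sigma\in\cC}f(\sigma|\bD)$.

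We describe randomized policies using internal coins. Conditioning on the sequence of probed items and values turns such a policy into the form used in~\cite{ZN}, with a distribution at each node and a number at each leaf. This changes neither the law of the observations nor the expected reward.

\paragraph{Online Learning.}
The algorithm knows the instance and $T$, but not $\bD$. In period $t$ it chooses $\sigma^t\in\cC$, which is run on a fresh draw from $\bD$. Under \emph{semi-bandit feedback} it sees the probed values, and under \emph{full feedback} it sees all $n$ values. Its regret is
\[
R(T)=\sum_{t=1}^T\E\big[\OPT(\bD)-f(\sigma^t|\bD)\big].
\]
All policies, and all choices made by algorithms, are assumed measurable.

\subsection{Results and Techniques}

We write $\cD\sd\cE$ if the cumulative distribution function (CDF) of $\cE$ is everywhere at most that of $\cD$. For product distributions, $\bD\sd\bE$ means that this holds for every item.

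\begin{definition}[Strong Monotonicity~\cite{GHTZ,ZN}]
An instance is strongly monotone if every product distribution $\bE$ has an optimal policy $\sigma^*_\bE$ such that $f(\sigma^*_\bE|\bE')\ge\OPT(\bE)$ whenever $\bE\sd\bE'$.
\end{definition}

Our main result is the following lower bound. It places no limit on running time.

\begin{theorem}\label{thm:lock}
There is a constant $c>0$ such that, for all large $n$, some strongly monotone instance with $n$ items has the following property. For every $T$ and every semi-bandit algorithm, there is a product distribution with supports of size $O(n\log n)$ under which
\[
R(T)\ge\tfrac1{16}\min\{T,\;c\,n\log^2n\}.
\]
\end{theorem}

At $T=\Theta(n\log^2n)$ this is $\Omega(\sqrt{nT}\log T)$. So the exponent $3/2$ in~\eqref{eq:ZN} cannot be replaced by any number below $1$.

The distribution hides $J=\Theta(\log n)$ codewords of $\Theta(n\log n)$ bits each. They are superimposed on the same items with geometrically decreasing amplitudes. A policy commits to a guess of all the codewords. If its first error is in codeword $j$, a sequential test stops it after it has collected $O(1)$ bits about that codeword, and even less about the later ones. The codewords must therefore be learned in order.

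The difficulty is that the correct guess has to survive. Running all $J$ tests requires each to have error probability $O(1/J)$, and such a test leaks $\Theta(\log J)$ bits. We instead use a few \emph{key items} to locate the first error, and we run only the corresponding test. Checking the keys is not a monotone operation. We restore monotonicity by weighting the reward with an inverse survival probability, so that its expectation is the same whichever test is run.

Theorem~\ref{thm:lock} uses randomized policies and large supports, both of which are allowed in~\cite{ZN}. The effect persists without them.

\begin{theorem}\label{thm:det}
For all large $n$ and all $k\ge2$, there is an instance with $n$ items in which every policy is deterministic and has a $\{0,1\}$-valued reward that is non-decreasing in every item. For every $T$ and every semi-bandit algorithm, some product distribution with supports of size at most $k$ gives
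\[
R(T)=\Omega\Big(\min\Big\{T,\;n\cdot\min\{k,\log n\}\cdot\frac{\log n}{\log\log n}\Big\}\Big).
\]
\end{theorem}

For $k=2$, this shows that the $\tilde O(\sqrt{nkT})$ bounds of~\cite{ZN,HKS} cannot be improved to $O(\sqrt{nkT})$.

Finally, we show that Theorem~\ref{thm:lock} accounts for the entire worst-case cost of semi-bandit feedback. Let $R^*_{\rm semi}(n,T)$ be the supremum, over strongly monotone instances with $n$ items, of the minimax regret under semi-bandit feedback. Define $R^*_{\rm full}(n,T)$ in the same way for full feedback.

\begin{theorem}\label{thm:rate}
For all $n\ge2$ and $T\ge1$,
\begin{align*}
R^*_{\rm semi}(n,T)&=\Theta\big(\min\{T,\;\sqrt{nT\log n}+n\log^2n\}\big),\\
R^*_{\rm full}(n,T)&=\Theta\big(\min\{T,\;\sqrt{nT\log n}\}\big).
\end{align*}
\end{theorem}

Since $\min\{T,n\log^2n\}\le\sqrt{nT}\log n$, the bound~\eqref{eq:ZN} is achievable with exponent $1$. Reaching a small constant average regret takes $\Theta(\log n)$ times longer under semi-bandit feedback. The two rates agree once $T\ge n\log^3n$.

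The upper bound uses an optimistic algorithm. We refine the stability lemma of~\cite{ZN,HG} into a linear term plus a quadratic remainder. The linear term can be extrapolated, which lets us compare period $t$ with period $t/2$ and confines the harmonic sum to the remainder. Our algorithm optimizes over a confidence set. Unlike the algorithm of~\cite{ZN}, it is not claimed to be efficient given an offline oracle.

\subsection{Related Work}

The closest papers are~\cite{ZN,HG}, discussed above, and that of Harada, Kawase and Sumita~\cite{HKS}. The last of these obtains $\tilde O(\sqrt{ST})$ regret without monotonicity, for a complexity parameter $S\le nk$, together with an $\Omega(\min\{T,\sqrt{ST}\})$ lower bound that holds under full feedback. All three upper bounds pay for a harmonic sum. Earlier, Liu et al.~\cite{Liu} obtained $\tilde O(\sqrt{nT})$ regret for prophet inequality and Pandora's box. Guo et al.~\cite{GHTZ} showed that strongly monotone problems have sample complexity $\tilde\Theta(n/\epsilon^2)$.

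Li, Wang and Zhou~\cite{LWZ} proved that the analogous logarithm in the elliptical potential lemma is necessary for linear contextual bandits. Their construction also moves through geometric scales, but it does so by changing the action set over time. Here the policy set is fixed, so the policies themselves must enforce the order. Combination locks are a familiar source of hard instances in reinforcement learning; see~\cite{Kakade}.

Our lock uses sequential testing~\cite{Wald} and inverse-probability weighting~\cite{HT}. Theorem~\ref{thm:det} also uses Newman's seed reduction~\cite{Newman} and a version of the monotone address function~\cite{Wegener}. In the upper bound, the comparison with a shifted true distribution comes from~\cite{GHZ,GHTZ,ZN}, and the count-dependent confidence levels follow~\cite{AB}.

\section{Preliminaries}

All implicit constants are absolute. For $P\ll P'$, let $\chi^2(P\|P')=\E_{P'}[(dP/dP')^2]-1$. The quantity $1+\chi^2$ is multiplicative over products, and the Cauchy--Schwarz inequality gives
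\begin{equation}\label{eq:chi}
|\E_P\varphi-\E_{P'}\varphi|\le\sqrt{\chi^2(P\|P')\cdot\E_{P'}\varphi^2}.
\end{equation}
As rewards lie in $[0,1]$, changing one marginal by $\epsilon$ in total variation changes $\OPT$ by at most $\epsilon$.

We use Wald's identity for bounded stopping times. We also use Ville's inequality: a non-negative supermartingale that starts at $1$ ever reaches $a$ with probability at most $1/a$.

In the next two results, $\nu$ is the empirical measure of $M$ independent uniform points in $[0,1]$, minus Lebesgue measure.

\begin{lemma}[DKW inequality~\cite{Massart}]\label{lem:dkw}
$\Pr[\sup_u|\nu[0,u]|>s]\le2e^{-2Ms^2}$ for all $s>0$. Hence $\E\sup_u|\nu[0,u]|^2\le1/M$.
\end{lemma}

\begin{lemma}[Talagrand's inequality; see~\cite{Bousquet}]\label{lem:tal}
Let $Z=\sup_\varphi|\int\varphi\,d\nu|$, where $\varphi$ ranges over a countable family with $\int\varphi^2\le1$ and $|\varphi|\le B$. With probability at least $1-e^{-s}$, we have $Z=O(\E Z+\sqrt{s/M}+Bs/M)$.
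\end{lemma}

\section{Lower Bounds via a Combination Lock}\label{sec:lock}

This section proves Theorems~\ref{thm:lock} and~\ref{thm:det}. Throughout, $n$ is large and
\[
m=\lfloor n/5\rfloor,\qquad J=\lfloor\tfrac1{20}\log_2n\rfloor,\qquad L\in\{1,\dots,J\},\qquad d=mL.
\]
There are $m$ \emph{main items}. Items that are given no role below are identically zero.

\subsection{The Hard Distributions}

A main item takes values in $\{0,\dots,L\}$. Formally, policies read a value $x\in[0,1]$ as $\lfloor Lx\rfloor$. For $z\in[0,2^{-L}]^L$ and $\ell\in[L]$, define a distribution $\cD_z$ and a function $\psi_\ell$ by
\[
\Pr_{X\sim\cD_z}[X\ge\ell]=4^{-\ell}+2^{-\ell}z_\ell,
\qquad
\psi_\ell(x)=2^\ell\,\ind[x\ge\ell]-2^{-\ell}.
\]

\begin{lemma}\label{lem:family}
Let $z,z'\in[0,2^{-L}]^L$. Then $\cD_z$ is a valid distribution, and for $X\sim\cD_z$:
\begin{enumerate}
\item[(a)] $\E\psi_\ell(X)=z_\ell$ and $\E\,4^{X+1}\le12L$;
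\item[(b)] $\chi^2(\cD_z\|\cD_{z'})\le5\|z-z'\|_2^2$;
\item[(c)] for any $A\subseteq[L]$, the function $y(x)=\sum_{\ell\in A}(\psi_\ell(x)-z'_\ell)$ is non-decreasing and satisfies $-2\le y(x)\le2^{x+1}-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tail probability at $\ell$ lies in $[4^{-\ell},2\cdot4^{-\ell}]$. So each $\ell\in\{0,\dots,L\}$ has mass at least $4^{-\ell}/2$, and $\E\,4^X\le1+2L\le3L$. The mean of $\psi_\ell$ follows from the definition.

For (b), put $\Delta=z-z'$ and $\Delta_0=\Delta_{L+1}=0$. Then
\[
\chi^2(\cD_z\|\cD_{z'})\le\sum_{\ell=0}^L2\big(\Delta_\ell-\tfrac12\Delta_{\ell+1}\big)^2\le\tfrac92\|\Delta\|_2^2.
\]
Part (c) follows from $\sum_{\ell=1}^L(2^{-\ell}+2^{-L})\le2$ and $\sum_{\ell=1}^x2^\ell=2^{x+1}-2$.
\end{proof}

Fix a code $\cW\subseteq\{0,1\}^{[m]\times[L]}$ of size $\lfloor e^{d/65}\rfloor$ such that
\begin{equation}\label{eq:code}
|\{a:v_a=1,\ v'_a=0\}|\ge d/8\qquad\text{for all distinct }v,v'\in\cW.
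\end{equation}
Such a code exists. Indeed, by Hoeffding's inequality, a pair of random words violates~\eqref{eq:code} with probability at most $e^{-d/32}$, and $e^{2d/65-d/32}<1$.

The \emph{secret} $\theta=(\theta^1,\dots,\theta^J)$ is uniform in $\cW^J$. We call $j\in[J]$ a \emph{level}. Set
\[
\delta_j=2^{-L}32^{-j},\qquad z(\theta)=\sum_{j=1}^J\delta_j\theta^j\in[0,2^{-L}]^{[m]\times[L]}.
\]
Under secret $\theta$, main item $i$ has distribution $\cD_{z(\theta)_i}$, where $z(\theta)_i$ is row $i$ of $z(\theta)$.

\subsection{Sequential Tests}

Let $\mu_j=L\delta_j/48$ and $H_j=L/\mu_j^2$. The numbers $H_j$ grow geometrically, and
\begin{equation}\label{eq:H}
L\delta_j^2\cdot H_j=48^2,\qquad H_J\le48^2\cdot2^{12J}=O(n^{0.6}).
\end{equation}
For a \emph{guess} $w\in\cW^J$ and a level $j$, the score of main item $i$ with value $x_i$ is
\begin{equation}\label{eq:score}
y_i=\sum_{\ell=1}^Lw^j_{i\ell}\big(\psi_\ell(x_i)-z(w)_{i\ell}\big).
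\end{equation}

Fix a parameter $\beta\ge1$. \emph{Test $(w,j)$} performs up to $m$ steps. In each step it draws $i\in[m]$ uniformly and independently, probes item $i$ unless its value is already known, and adds $y_i+2\mu_j$ to a running sum. It \emph{rejects} as soon as the sum is at most $-48\beta L/\mu_j$. If this never happens, it \emph{accepts}.

Let $q_{w,j}(x)$ be the probability of acceptance when the main items have values $x=(x_1,\dots,x_m)$. For any fixed sequence of draws, raising $x$ raises every running sum. So $q_{w,j}$ is non-decreasing.

\begin{lemma}\label{lem:test}
Let the main items $X$ be drawn under secret $\theta$.
\begin{enumerate}
\item[(a)] With probability at least $1/2$, we have $q_{\theta,j}(X)\ge1-e^{-\beta}$ for all $j\in[J]$.
\item[(b)] If $j$ is the first level with $w^j\ne\theta^j$, then test $(w,j)$ performs at most $61\beta H_j$ steps in expectation. In particular, it accepts with probability at most $61\beta H_j/m$.
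\end{enumerate}
\end{lemma}

\begin{proof}
For a given test, let $\bar y=\frac1m\sum_iy_i$. Lemma~\ref{lem:family} and Chebyshev's inequality give
\begin{equation}\label{eq:cheb}
\Pr\big[|\bar y-\E\bar y|>\mu_j\big]\le\frac{12L}{m\mu_j^2}=\frac{12H_j}m.
\end{equation}

(a) Here $\E\bar y=0$. By~\eqref{eq:H} and~\eqref{eq:cheb}, with probability at least $3/4$ we have $\bar y\ge-\mu_j$ for all $J$ tests. By Markov's inequality, $\frac1m\sum_i4^{X_i+1}\le48L$ with probability at least $3/4$. Fix $X$ with both properties, and fix $j$.

The increments of the running sum are now i.i.d.\ copies of an r.v.\ $Y$ with $Y\ge-2$, $\E Y\ge\mu_j$ and $\E Y^2\le48L$. Put $\eta=\mu_j/(48L)$. Since $e^{-u}\le1-u+u^2$ for $u\ge-1$,
\[
\E e^{-\eta Y}\le1-\eta\mu_j+48L\eta^2=1.
\]
By Ville's inequality, the sum reaches $-\beta/\eta$ with probability at most $e^{-\beta}$.

(b) The levels below $j$ cancel in $z(\theta)-z(w)$. So~\eqref{eq:code} gives
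\[
\E\bar y=\frac1m\sum_aw^j_a\sum_{l\ge j}\delta_l(\theta^l_a-w^l_a)\le-\frac{L\delta_j}8+\frac{L\delta_j}{31}\le-4\mu_j.
\]
Let $\tau\le m$ be the number of steps. Fix $X$ with $\bar y\le-3\mu_j$. The increments then have mean at most $-\mu_j$, and the final sum is at least $-48\beta L/\mu_j-2$. By Wald's identity,
\[
\E[\tau\mid X]\le48\beta H_j+2/\mu_j\le49\beta H_j.
\]
By~\eqref{eq:cheb}, the other values of $X$ contribute at most $12H_j$ to $\E\tau$. The last claim follows from Markov's inequality, because acceptance requires $\tau=m$.
\end{proof}

\subsection{The Policies}

For Theorem~\ref{thm:lock} we take $L=J$ and $\beta=1$. For each level $j$, add $b=\lceil8\ln m\rceil$ \emph{key items}. Under secret $\theta$, each of them independently equals $(a,\theta^j_a)$ for a uniformly random position $a\in[m]\times[L]$. To encode these values, split $[0,1]$ into $2d$ intervals, label the intervals arbitrarily by the pairs (position, bit), and represent each pair by one point of its interval. We use $m+Jb\le n$ items, each with support size at most $d=O(n\log n)$. Let $\bD_\theta$ be their joint distribution.

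For each guess $w\in\cW^J$, put
\[
p_w(x)=\min_{j\in[J]}q_{w,j}(x),
\]
and define a policy $\sigma_w$ as follows.
\begin{enumerate}
\item Probe key items in increasing order of level, until an item of some level $j$ shows a pair $(a,v)$ with $v\ne w^j_a$. If there is no such item, set $j=J$.
\item Run test $(w,j)$. If it rejects, stop with reward $0$.
\item Otherwise, probe all remaining main items and stop with reward $p_w(x)/q_{w,j}(x)\in[0,1]$.
\end{enumerate}
The set $\cC$ consists of these policies and of the $n$ policies that probe a single item and receive reward $0$. The latter are included because the analysis in~\cite{ZN} assumes that any item can be probed first.

\begin{lemma}\label{lem:policy}
This instance is strongly monotone. Moreover, $f(\sigma_\theta|\bD_\theta)\ge1/4$. If $j$ is the first level with $w^j\neq\theta^j$, then under $\bD_\theta$ the policy $\sigma_w$
\begin{itemize}
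\item has expected reward at most $1/8$;
\item probes at most $61H_j+1$ main items in expectation;
\item probes at most $9$ key items of levels $j,\dots,J$ in expectation.
\end{itemize}
\end{lemma}

\begin{proof}
Fix arbitrary values of all items. Whichever level $j$ is selected in Step~1, Step~3 is reached with probability $q_{w,j}(x)$. So the reward, averaged over the coins, is exactly $p_w(x)$. This includes the case $q_{w,j}(x)=0$, in which $p_w(x)=0$. The function $p_w$ is non-decreasing and does not involve the key items. Hence the expected reward of every policy in the finite set $\cC$ is monotone under $\sd$, which implies strong monotonicity.

Both reward bounds now follow from Lemma~\ref{lem:test} and~\eqref{eq:H}.

Key items of levels below $j$ always agree with $w$. By~\eqref{eq:code}, each key item of level $j$ disagrees with $w$ with probability at least $1/8$. So at most $8$ of them are probed in expectation, and all $b$ agree with probability at most $(7/8)^b\le1/m$. This exceptional event contributes at most $Jb/m\le1$ further key probes and at most one main probe in expectation. Outside it, the policy runs test $(w,j)$, and the number of main items probed in Steps~2 and~3 is at most the number of steps of the test. The key items are independent of the main items, so Lemma~\ref{lem:test}(b) applies.
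\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:lock}}\label{sec:potential}

Fix an algorithm. Probabilities now include the random choice of $\theta$. Let $M_t$ be the number of probes of main items before period $t$, and let $P^j_t$ be the number of probes of level-$j$ key items before period $t$. We measure the information gathered about $\theta^j$ by
\[
I^j_t=5L\delta_j^2\,M_t+P^j_t.
\]
Let $\Gamma=\frac12\ln|\cW|=\Theta(d)$.

\begin{lemma}\label{lem:guess}
For all $t$ and $j$, the probability that $I^j_t\le\Gamma$ and that $\sigma^t=\sigma_w$ for some $w$ with $w^j=\theta^j$ is at most $|\cW|^{-1/4}$.
\end{lemma}

\begin{proof}
Consider a reference experiment with the same prior on $\theta$ and the same algorithm. In it, the main items use the parameter $z(\theta)-\delta_j\theta^j$, and the level-$j$ key items show a uniform position with an independent uniform bit. Write $\E_0$ for expectation in this experiment. There the algorithm's choices are independent of $\theta^j$, so it guesses $\theta^j$ in period $t$ with probability at most $1/|\cW|$.

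Let $Z$ be the likelihood ratio of the true experiment to the reference one, for $\theta$ together with the history before period $t$. It has one factor for each probe. In the reference experiment, the conditional second moment of this factor is
\begin{itemize}
\item at most $1+5L\delta_j^2$ for a main item, by Lemma~\ref{lem:family}(b);
\item equal to $2$ for a level-$j$ key item;
\item equal to $1$ for any other item.
\end{itemize}
Conditioning probe by probe gives $\E_0[Z^2e^{-I^j_t}]\le1$. By Cauchy--Schwarz, the probability in the lemma is at most
\[
\Big(\E_0\big[Z^2\,\ind[I^j_t\le\Gamma]\big]\cdot\frac1{|\cW|}\Big)^{1/2}\le\Big(\frac{e^\Gamma}{|\cW|}\Big)^{1/2}=|\cW|^{-1/4}.\qedhere
\]
\end{proof}

\paragraph{A potential function.}
Call period $t$ \emph{lucky} if the event in Lemma~\ref{lem:guess} occurs for some $j$. Define
\[
\Phi_t=\sum_{j=1}^J\min\{I^j_t,\Gamma\}\in[0,J\Gamma].
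\]
We claim that $\E[\Phi_{t+1}-\Phi_t]=O(1)$. The event that $t$ is lucky contributes at most $J\Gamma\cdot J|\cW|^{-1/4}\le1$. Now condition on $\theta$, the history and $\sigma^t$, and suppose that $t$ is not lucky.
\begin{itemize}
\item If $\sigma^t$ probes a single item, then $\Phi$ grows by at most $1$.
\item If $\sigma^t=\sigma_\theta$, then $\Phi_t=J\Gamma$ already.
\item If $\sigma^t=\sigma_w$ and the first wrong level is $j$, then the terms of $\Phi_t$ for levels below $j$ already equal $\Gamma$. By Lemma~\ref{lem:policy} and~\eqref{eq:H}, the other terms grow in expectation by at most
\[
(61H_j+1)\sum_{l\ge j}5L\delta_l^2+9=O(1).
\]
\end{itemize}
This proves the claim, and so $\E\Phi_t=O(t)$.

\paragraph{The regret.}
If $\sigma^t=\sigma_\theta$, then either $t$ is lucky or $\Phi_t=J\Gamma$. Markov's inequality gives
\[
\Pr[\sigma^t=\sigma_\theta]\le J|\cW|^{-1/4}+O\Big(\frac t{J\Gamma}\Big).
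\]
This is at most $1/2$ for all $t\le c'J\Gamma$, where $c'>0$ is a constant. By Lemma~\ref{lem:policy}, every policy other than $\sigma_\theta$ loses at least $1/8$. So each such period contributes at least $1/16$ to the regret, averaged over $\theta$. Later periods contribute a non-negative amount. Since $J\Gamma=\Theta(n\log^2n)$, some $\theta$ satisfies Theorem~\ref{thm:lock}.\qed

\subsection{Deterministic Policies and Small Supports}

We now prove Theorem~\ref{thm:det}. Take $L=\min\{k-1,J\}$ and $\beta=\ln(2J)$, and use no key items.

\paragraph{Running all tests.}
For a guess $w$, first consider the randomized policy that runs all $J$ tests on one common sequence of draws. We call this sequence, an element of $[m]^m$, the \emph{seed}. The policy stops with reward $0$ as soon as a test rejects, and otherwise it receives reward $1$. For each fixed seed, the reward is non-decreasing in $x$.

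By Lemma~\ref{lem:test}(a) and a union bound, the guess $\theta$ has expected reward at least $1/4$. By Lemma~\ref{lem:test}(b), a guess whose first wrong level is $j$ has expected reward at most $1/8$, and it probes at most $61\beta H_j$ items in expectation.

\paragraph{Reducing the number of seeds.}
For each pair $(w,\theta)$, consider the expected reward and the expected fraction of main items probed, as functions of the seed. These are $2|\cW|^{2J}=e^{O(n\log^2n)}$ functions with values in $[0,1]$. Draw $m^4$ independent seeds. By Hoeffding's inequality, the average of any one function over these seeds is within $1/m$ of its mean, except with probability $2e^{-2m^2}$. So we can fix a list of seeds, indexed by $[m]^4$, that is this accurate for all the functions.

\paragraph{Selecting the seed monotonically.}
Add four groups of $m$ Bernoulli items, each with mean $1/m$ under every secret. The deterministic policy $\sigma_w$ first probes all of them.
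\begin{itemize}
\item If some group contains no $1$, it stops with reward $0$.
\item Otherwise, if some group contains at least two $1$s, it stops with reward $1$.
\item Otherwise, the positions of the four $1$s select a seed from the list, and it runs the tests with that seed.
\end{itemize}
The reward is non-decreasing in every item. As before, $\cC$ also contains the single-item policies with reward $0$. We use $5m\le n$ items, with supports of size at most $k$.

The third case has probability $(1-1/m)^{4(m-1)}\ge e^{-4}$, and it selects a uniform seed from the list. In the other two cases the reward does not depend on $w$. So every policy other than $\sigma_\theta$ loses at least $e^{-4}(1/8-2/m)$. A guess whose first wrong level is $j$ probes at most $61\beta H_j+1$ main items in expectation.

The new items do not affect the likelihood ratio, so Lemma~\ref{lem:guess} holds with $P^j_t=0$. The argument of Section~\ref{sec:potential} now gives $\E\Phi_t=O(\beta t)$. Hence the regret per period is $\Omega(1)$ during the first $\Omega(J\Gamma/\beta)=\Omega(nL\log n/\log\log n)$ periods.\qed

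\section{A Matching Upper Bound}

This section proves the upper bounds in Theorem~\ref{thm:rate}. The regret is always at most $T$, so we assume $T\ge n$.

Let $\cH$ be the cone of absolutely continuous functions $h:[0,1]\to[0,\infty)$ with $h(0)=h(1)=0$ and $\|h\|:=(\int h'^2)^{1/2}<\infty$. For a distribution $\cD$ with CDF $F$, let $\cS(\cD;h,\kappa)$ be the set of distributions on $[0,1]$ whose CDF is at least
\[
F(x)-h(F(x))-\kappa\qquad\text{for all }x\in[0,1).
\]
These distributions exceed $\cD$ by at most a smooth shift $h$ and a uniform shift $\kappa$. Let $\cB(\cD;\rho,\kappa)$ be the union of the sets $\cS(\cD;h,\kappa)$ over all $h\in\cH$ with $\|h\|\le\rho$.

\subsection{A Second-Order Stability Lemma}

Let $F_i$ be the CDF of $\cD_i$, and write $X_i=F_i^{-1}(U_i)$ with independent uniform $U_i\in[0,1]$. Run a policy $\sigma$ on these values. Let $S$ be the set of probed items and let $f$ be the reward. Define
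\[
\Lambda_i(h)=-\E\big[f\cdot\ind[i\in S]\cdot h'(U_i)\big],
\]
which is linear in $h$. The event $i\in S$ is independent of $U_i$. Also, if the functions $\phi_i$ have mean zero, then the terms $\phi_i(U_i)$ for $i\in S$, listed in probing order, are martingale differences. So
\begin{equation}\label{eq:mart}
\E\Big(\sum_{i\in S}\phi_i(U_i)\Big)^2=\sum_iQ_i(\sigma)\int\phi_i^2.
\end{equation}
It follows that for all $h_1,\dots,h_n\in\cH$ and every set $A$ of items,
\begin{equation}\label{eq:Lambda}
|\Lambda_i(h_i)|\le Q_i(\sigma)\|h_i\|,\qquad
\Big|\sum_{i\in A}\Lambda_i(h_i)\Big|\le\Big(\sum_{i\in A}Q_i(\sigma)\|h_i\|^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:stable}
Given $h_i\in\cH$ and $\kappa_i\ge0$ for each item $i$, there is a product distribution $\hat\bD$ such that:
\begin{enumerate}
\item[(a)] $\hat\cD_i$ stochastically dominates every member of $\cS(\cD_i;h_i,\kappa_i)$;
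\item[(b)] $\hat\cD_i\in\cS(\cD_i;h_i,\kappa_i+16\|h_i\|^2)$;
\item[(c)] every policy $\sigma$ satisfies
\[
\Big|f(\sigma|\hat\bD)-f(\sigma|\bD)-\sum_i\Lambda_i(h_i)\Big|=O\Big(\sum_iQ_i(\sigma)\big(\kappa_i+\|h_i\|^2\big)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_i$ be the function $-h_i'\,\ind[|h_i'|\le1/4]$ minus its mean. Then
\[
|\phi_i|\le\tfrac12,\qquad\int\phi_i^2\le\|h_i\|^2,\qquad\int|\phi_i+h_i'|\le8\|h_i\|^2.
\]
So $\Psi_i(u)=\int_0^u(1+\phi_i)$ is within $8\|h_i\|^2$ of $u-h_i(u)$. Put $\gamma_i=\kappa_i+8\|h_i\|^2$, and define $a_i\le2\gamma_i$ by $\Psi_i(a_i)=\min\{1,\gamma_i\}$.

To sample from $\hat\cD_i$, draw $U_i$ with density $1+\phi_i$. Output $1$ if $U_i\le a_i$, and output $F_i^{-1}(U_i)$ otherwise. The resulting CDF on $[0,1)$ is $\max\{0,\Psi_i(F_i(x))-\gamma_i\}$. This proves (a) and (b).

For (c), let $\tilde\E$ denote expectation when each $U_i$ has density $1+\phi_i$ and $\sigma$ is run on the values $F_i^{-1}(U_i)$. The likelihood ratio of the run is $Z=\prod_{i\in S}(1+\phi_i(U_i))$. Put $M=\sum_{i\in S}\phi_i(U_i)$ and $V=\sum_iQ_i(\sigma)\|h_i\|^2$. As $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
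\[
Z\ge1+\ln Z\ge1+M-\sum_{i\in S}\phi_i(U_i)^2.
\]
Thus the negative part of $Z-1-M$ has mean at most $V$. Since $Z-1-M$ has mean zero, we get $\E|Z-1-M|\le2V$. Therefore any $Y\in[0,1]$ that is determined by the coins and the probed $U_i$ satisfies
\begin{equation}\label{eq:lin}
\big|\tilde\E Y-\E Y-\E[YM]\big|\le2V.
\end{equation}
Take $Y=f$. Replacing each $\phi_i$ by $-h_i'$ changes $\E[fM]$ by at most $8V$, so
\[
\Big|\tilde\E f-f(\sigma|\bD)-\sum_i\Lambda_i(h_i)\Big|\le10V.
\]

Next, let $Y$ indicate that $U_i\le a_i$ for some $i\in S$. When $Y=0$, overwriting values by $1$ does not change the run. Hence $|f(\sigma|\hat\bD)-\tilde\E f|\le\tilde\E Y$. By~\eqref{eq:mart} and~\eqref{eq:lin},
\[
\tilde\E Y\le\E Y+\sqrt{V\cdot\E Y}+2V\le2\E Y+3V.
\]
Finally, $\E Y\le2\sum_iQ_i(\sigma)\gamma_i$, which proves (c).
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:rate}}

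Fix a large constant $C_0$. For $N\in[T]$, let
\[
\rho_N=C_0\sqrt{\frac{\ln(2nT/N)}N},\qquad\kappa_N=\frac{\rho_N}{\sqrt n}+\rho_N^2.
\]
The confidence sets come from the following result, which is proved in Appendix~\ref{app:sampling}. The r.v.\ $\xi$ measures by how much they fail.

\begin{theorem}\label{thm:sampling}
From the first $N-1$ terms of an i.i.d.\ sequence with unknown law $\cD$ on $[0,1]$, one can construct a non-empty set $\cK_N$ of distributions with the following guarantee. There is an r.v.\ $\xi\ge0$ with $\E\xi=O(1/(n\sqrt T))$ such that, for all $N\in[T]$:
\begin{enumerate}
\item[(a)] $\cK_N\subseteq\cB(\cD;5\rho_N,15\kappa_N+\xi)$;
\item[(b)] every member of $\cB(\cD;\rho_N,\kappa_N)$ is within total variation distance $\xi$ of a member of $\cK_N$.
\end{enumerate}
\end{theorem}

\begin{algorithm}[h]
\caption{Optimism over smooth shifts}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
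\State for each item $i$, let $N_i^t-1$ be its number of samples, and form its set $\cK_i^t$ by Theorem~\ref{thm:sampling}.
\State let $v_t$ be the supremum of $\OPT(\bE)$ over $\bE\in\cK^t_1\times\dots\times\cK^t_n$.
\State choose $\bE^t$ in this set with $\OPT(\bE^t)\ge v_t-1/T$, and play $\sigma^t=\sigma^*_{\bE^t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

We may regard the successive samples of each item as an i.i.d.\ sequence drawn in advance. Let $\xi_i$ be the r.v.\ of Theorem~\ref{thm:sampling} for item $i$, and let $\Xi=\sum_i\xi_i$. Write $Q_i^t=Q_i(\sigma^t)$, and write $\rho_i^t$ and $\kappa_i^t$ for the radii at $N=N_i^t$. Define
\[
r_t=\OPT(\bD)-f(\sigma^t|\bD),\qquad u_t=v_t-\OPT(\bD)+\Xi,\qquad W_t=\sum_iQ_i^t\kappa_i^t.
\]
The inequalities up to~\eqref{eq:rec} hold for every realization of the samples.

\paragraph{One period.}
Theorem~\ref{thm:sampling}(b) implies that
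\begin{equation}\label{eq:opt}
\OPT(\bE)\le\OPT(\bD)+u_t\qquad\text{whenever }\cE_i\in\cB(\cD_i;\rho_i^t,\kappa_i^t)\text{ for all }i.
\end{equation}
In particular $u_t\ge0$. By Theorem~\ref{thm:sampling}(a), there are $h_i\in\cH$ with $\|h_i\|\le5\rho_i^t$ and $\cE_i^t\in\cS(\cD_i;h_i,15\kappa_i^t+\xi_i)$. For these parameters, Lemma~\ref{lem:stable} gives a distribution $\hat\bD$ that dominates $\bE^t$. Strong monotonicity yields $v_t-1/T\le f(\sigma^t|\hat\bD)$. So Lemma~\ref{lem:stable}(c), with $\Lambda_i$ defined for the policy $\sigma^t$, gives
\begin{equation}\label{eq:one}
r_t+u_t\le\sum_i\Lambda_i(h_i)+O(W_t+\Xi+1/T).
\end{equation}

\paragraph{Comparing with an earlier period.}
For $t\ge2$, let $s=\lfloor t/2\rfloor$ and $A=\{i:N_i^t\ge6400N_i^s\}$. For $i\in A$ we have $\|4h_i\|\le20\rho_i^t\le\rho_i^s/4$. Apply Lemma~\ref{lem:stable} again, with parameters $(4h_i,0)$ for $i\in A$ and $(0,0)$ for the other items. By part (b), each resulting marginal lies in $\cB(\cD_i;\rho_i^s,\kappa_i^s)$. By~\eqref{eq:opt} for period $s$, the policy $\sigma^t$ earns at most $\OPT(\bD)+u_s$ under this distribution. Part (c) and linearity now give
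\begin{equation}\label{eq:two}
4\sum_{i\in A}\Lambda_i(h_i)\le r_t+u_s+O(W_t).
\end{equation}

For items outside $A$, we use the first bound in~\eqref{eq:Lambda} when $N_i^t\le T/n$, and the second bound otherwise. Let
\[
W_t'=\sum_{i:\,N_i^t\le T/n}Q_i^t\rho_i^t,\qquad
V_t=\sum_{i:\,T/n<N_i^t<6400N_i^s}Q_i^t(\rho_i^t)^2.
\]
Combining~\eqref{eq:one} and~\eqref{eq:two}, we obtain
\begin{equation}\label{eq:rec}
\tfrac34r_t+u_t\le\tfrac14u_{\lfloor t/2\rfloor}+O\big(\sqrt{V_t}+W_t+W_t'+\Xi+1/T\big).
\end{equation}
Sum this over $t\ge2$. Each $u_s$ is non-negative and appears at most twice on the right. Also $r_1\le1$ and $u_1\le1+\Xi$. Since $T\,\E\Xi=O(\sqrt T)$, we get
\begin{equation}\label{eq:total}
R(T)=O\Big(\sqrt T+\E\sum_{t=2}^T\big(\sqrt{V_t}+W_t+W_t'\big)\Big).
\end{equation}

\paragraph{Counting probes.}
In each of $V_t$, $W_t$ and $W_t'$, the coefficient of $Q_i^t$ is determined before period $t$. As in~\cite{AGNZ,ZN}, we may therefore replace $Q_i^t$ by the indicator that $i$ is probed in period $t$, without changing the expectations of these three quantities. Each value of $N_i^t$ is then counted at most once. We use the estimate
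\begin{equation}\label{eq:sumrho}
\sum_{N\le x}\rho_N=O\big(\sqrt{x\ln(2nT/x)}\big)\qquad\text{for }1\le x\le T.
\end{equation}
It gives
\begin{align*}
\E\sum_tW_t'&\le n\sum_{N\le T/n}\rho_N=O\big(\sqrt{nT\log n}\big),\\
\E\sum_tW_t&\le\sqrt n\sum_{N\le T}\rho_N+n\sum_{N\le T}\rho_N^2=O\big(\sqrt{nT\log n}+n\log^2(nT)\big).
\end{align*}
Moreover, $n\log^2(nT)=O(n\log^2n+\sqrt{nT})$.

For $V_t$, consider a block $2^p\le t<2^{p+1}$. Here $\lfloor t/2\rfloor\le2^p\le t$. So item $i$ contributes only while $N_i^t$ lies between $N_i^{2^p}$ and $6400N_i^{2^p}$. It also requires $N_i^t>T/n$, in which case $(\rho_i^t)^2=O(\log n)/N_i^t$. The sum of $1/N$ over this range is $O(1)$. Hence the expected sum of $V_t$ over the block is $O(n\log n)$. By Cauchy--Schwarz, the expected sum of $\sqrt{V_t}$ over the block is $O(\sqrt{2^pn\log n})$. Adding over blocks and substituting into~\eqref{eq:total} gives
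\[
R(T)=O\big(\sqrt{nT\log n}+n\log^2n\big).
\]

\paragraph{Full feedback.}
Now $N_i^t=t$ for every item. By~\eqref{eq:Lambda} and~\eqref{eq:one},
\[
r_t=O\big(\sqrt n\rho_t+n\rho_t^2+\Xi+1/T\big).
\]
Since $r_t\le1$, the term $n\rho_t^2$ can be dropped. Then~\eqref{eq:sumrho} gives $R(T)=O(\sqrt{nT\log n})$.

\paragraph{The lower bounds.}
For large $n$, these follow from Theorem~\ref{thm:lock} and from Lemma~\ref{lem:full} in Appendix~\ref{app:full}. For bounded $n\ge2$, both claimed rates are $\Theta(\sqrt T)$. The standard $\Omega(\sqrt T)$ bound for choosing between two Bernoulli items then applies, even under full feedback. This proves Theorem~\ref{thm:rate}.\qed

\appendix

\section{Proof of the Sampling Theorem}\label{app:sampling}

\subsection{A Smooth Envelope for the Empirical Process}

Let $\nu$ be as in Lemmas~\ref{lem:dkw} and~\ref{lem:tal}, for $M$ uniform points.

\begin{lemma}\label{lem:env}
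Let $\lambda\ge\ln(2n)$. With probability at least $1-e^{-\lambda}$, there is $g\in\cH$ with $\|g\|=O(\sqrt{\lambda/M})$ and
\[
|\nu[0,u]|\le g(u)+O\Big(\sqrt{\frac\lambda{nM}}+\frac\lambda M\Big)\qquad\text{for all }u\in[0,1].
\]
\end{lemma}

\begin{proof}
If $\lambda/M>1/2$, take $g=0$. Otherwise let $a=\max\{1/n,\lambda/M\}\le1/2$, and let $r\ge1$ be the largest integer with $2^{-r}\ge a$. Partition $[0,1/2]$ into $I_l=(2^{-l-1},2^{-l}]$ for $1\le l<r$, and $I_r=[0,2^{-r}]$. Define
\[
Y_l=\sup_u|\nu(I_l\cap[0,u])|,\qquad Z=\Big(\sum_{l=1}^r2^lY_l^2\Big)^{1/2}.
\]
Let $K$ be the number of points in $I_l$. Applying Lemma~\ref{lem:dkw} conditionally on $K$ gives
\[
\E Y_l^2\le\frac{2\,\E K}{M^2}+2\operatorname{Var}\Big(\frac KM\Big)\le\frac{4\cdot2^{-l}}M.
\]
As $r\le\log_2n$, it follows that $\E Z\le2\sqrt{r/M}=O(\sqrt{\lambda/M})$.

The r.v.\ $Z$ is the supremum of $|\int\varphi\,d\nu|$ over the functions $\varphi=\sum_lc_l2^{l/2}\,\ind_{I_l\cap[0,u_l]}$ with rational parameters and $\sum_lc_l^2\le1$. These satisfy $\int\varphi^2\le1$ and $|\varphi|\le2^{r/2}\le\sqrt{M/\lambda}$. By Lemma~\ref{lem:tal}, $Z=O(\sqrt{\lambda/M})$ with probability at least $1-e^{-2\lambda}$.

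Let $g_l(u)=\min\{2^{l+1}u,\,1,\,2(1-u)\}$ and $g=\sum_{l<r}Y_lg_l\in\cH$. For $u\in I_j$, we have $g_l(u)=1$ whenever $j\le l<r$. So
\[
|\nu[0,u]|\le\sum_{l\ge j}Y_l\le g(u)+Y_r\le g(u)+\sqrt{2a}\,Z.
\]
Furthermore,
\[
\int g_l'g_j'=2^{\min\{l,j\}+1}+2\le3\cdot2^{(l+j)/2}\,2^{-|l-j|/2}.
\]
The matrix $(2^{-|l-j|/2})$ is symmetric with bounded row sums, so $\|g\|^2=O(Z^2)$. This handles $u\le1/2$.

Since $\nu[0,u]=-\nu(u,1]$, the reflected argument handles $u\ge1/2$. We add the two envelopes. The total failure probability is at most $2e^{-2\lambda}\le e^{-\lambda}$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:sampling}}

For $N\ge2$, let $M\ge N/2$ be the largest power of two that is at most $N-1$. Let $\cG$ be the empirical distribution of the first $M$ samples. For $N=1$, let $\cG$ be arbitrary. Define
\[
\cK_N=\cB(\cG;3\rho_N,4\kappa_N),
\]
which contains $\cG$. Write $F$ and $G$ for the CDFs of $\cD$ and $\cG$. Representing the samples as $F^{-1}$ of uniform points gives $G(x)-F(x)=\nu[0,F(x)]$ when $N\ge2$.

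\paragraph{The failure term.}
For each power of two $M\le T$, apply Lemma~\ref{lem:env} with $\lambda=2\ln(2nT/M)$. Let $\xi_0$ be the sum of $\sup_u|\nu[0,u]|$ over those $M$ for which its conclusion fails. By Lemma~\ref{lem:dkw} and Cauchy--Schwarz,
\[
\E\xi_0\le\sum_M\frac1{\sqrt M}\cdot\frac M{2nT}=O\Big(\frac1{n\sqrt T}\Big).
\]
If $C_0$ is large enough, then for every $N$ there is $g_0\in\cH$ with $\|g_0\|\le\rho_N/2$ and
\[
|G-F|\le g_0(F)+\kappa_N/4+\xi_0.
\]
For $N=1$ this holds because $\kappa_1\ge4$.

\paragraph{Changing the center.}
Every $h\in\cH$ satisfies
\begin{equation}\label{eq:holder}
|h(u)-h(v)|\le\|h\|\sqrt{|u-v|}\le\tfrac12|u-v|+\tfrac12\|h\|^2.
\end{equation}
Applying this to $g_0$ and rearranging gives $|G-F|\le2g_0(G)+\kappa_N+2\xi_0$. Put $g=2g_0$ and $\xi=4\xi_0$. Then $\|g\|\le\rho_N$ and
\[
|G-F|\le\min\{g(F),g(G)\}+\kappa_N+\xi/2.
\]
By~\eqref{eq:holder}, the functions $G-h(G)$ and $F-h(F)$ differ by at most $2|G-F|+\|h\|^2$. Replacing $h$ by $h+2g$ therefore shows that, for all $\rho,\kappa\ge0$,
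\begin{equation}\label{eq:center}
\cB(\cG;\rho,\kappa)\subseteq\cB(\cD;\rho+2\rho_N,\;\kappa+\rho^2+2\kappa_N+\xi).
\end{equation}
The same inclusion holds with $\cG$ and $\cD$ exchanged.

Part (a) is~\eqref{eq:center} with $(\rho,\kappa)=(3\rho_N,4\kappa_N)$, using $\rho_N^2\le\kappa_N$. For part (b), the exchanged inclusion gives
\[
\cB(\cD;\rho_N,\kappa_N)\subseteq\cB(\cG;3\rho_N,4\kappa_N+\xi).
\]
Take a member of the right-hand side and move its top $\min\{1,\xi\}$ probability mass to $0$. This raises its CDF by $\xi$, capped at $1$. The result lies in $\cK_N$.\qed

\section{The Lower Bound under Full Feedback}\label{app:full}

\begin{lemma}\label{lem:full}
For all large $n$ and all $T$, we have $R^*_{\rm full}(n,T)=\Omega(\min\{T,\sqrt{nT\log n}\})$.
\end{lemma}

\begin{proof}
Use the main items and the code of Section~\ref{sec:lock}, with $L=\lfloor\frac1{20}\log_2n\rfloor$. There is now a single level, whose amplitude $\delta$ is given by $\delta^2=10^{-3}/\max\{T,d\}$. Thus $\theta$ is uniform in $\cW$, and under $\bD_\theta$ main item $i$ has distribution $\cD_{\delta\theta_i}$. This is valid because $\delta\le2^{-L}$. Write $\E_\theta$ for expectation under $\bD_\theta$.

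For $w\in\cW$, let $Y_w=d^{-1/2}\sum_iy_i$, where the scores $y_i$ are as in~\eqref{eq:score} with $z(w)=\delta w$. Under $\bD_w$ the scores are independent and centered. So Lemma~\ref{lem:family} gives
\[
\E_wY_w=0,\qquad\E_wY_w^4\le3\cdot12^2+\frac{12\cdot4^{L+1}}d=O(1).
\]
For $\theta\ne w$, property~\eqref{eq:code} gives $\E_\theta Y_w\le-\delta\sqrt d/8$. Lemma~\ref{lem:family}(b) gives
\[
\chi^2(\bD_\theta\|\bD_w)\le e^{5d\delta^2}-1\le10d\delta^2.
\]

Let $\bar Y_w$ be $Y_w$ clipped to $[-B,B]$, so that $|Y_w-\bar Y_w|\le Y_w^2/B$. By~\eqref{eq:chi}, the means of $Y_w-\bar Y_w$ under $\bD_\theta$ and $\bD_w$ differ by $O(\delta\sqrt d/B)$. For a large enough constant $B$, we conclude that
\[
\E_\theta\bar Y_w-\E_w\bar Y_w\le-\delta\sqrt d/16.
\]

The instance has one policy $\sigma_w$ for each $w\in\cW$. It probes all main items and receives
\[
\frac12+\frac{\bar Y_w-\E_w\bar Y_w}{4B}\in[0,1].
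\]
This reward is non-decreasing in every item, so the instance is strongly monotone. Under $\bD_\theta$, the policy $\sigma_\theta$ earns $1/2$, and every other policy loses at least $\delta\sqrt d/(64B)$.

Even under full feedback, the algorithm sees at most $mT$ values of main items, and $5L\delta^2\cdot mT\le d/200\le\Gamma$. The proof of Lemma~\ref{lem:guess} therefore gives $\Pr[\sigma^t=\sigma_\theta]\le|\cW|^{-1/4}\le1/2$ for all $t\le T$. The regret, averaged over $\theta$, is
\[
\Omega(T\delta\sqrt d)=\Omega\big(\min\{T,\sqrt{dT}\}\big).
\]
Since $d=\Theta(n\log n)$, the lemma follows.
\end{proof}

\end{document}
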